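\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\Dc}{D_{c,N}}

\title{A Short Proof of the Min-Max Regret Formula\\ for Misspecified Batch Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits universal \emph{batch} learning with log-loss, where the data come from a family $\Phi$ and the learner competes with a smaller class $\Theta$. Vituri and Feder identified the min-max regret as a conditional capacity, penalized by the divergence from $\Theta$. We give a short, direct proof of their formula. By the data processing inequality, the regret of an Arimoto-Blahut iterate against any source exceeds the penalized capacity by at most the change in the log-weight of that source. These changes telescope, and the formula follows. The proof needs no minimax theorem, no differentiation and no optimal prior. It covers arbitrary families on finite or countable alphabets, and it also gives a convergence rate for the iteration.
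\end{abstract}

\section{Introduction}\label{sec:intro}
A basic principle of universal prediction is that min-max regret under log-loss is a channel capacity. For online prediction with a correctly specified model, this is the redundancy-capacity theorem \cite{Kemperman},\cite{Gallager},\cite{MF}. In batch learning, where a training sample is used to predict one more outcome, the capacity becomes conditional \cite{FF}. In misspecified online prediction it acquires a penalty for sources far from the hypothesis class \cite{PF},\cite{FP}. The main theorem of Vituri and Feder \cite[Theorem 1]{VF24}, restated in \cite[Theorem 6]{VF26}, treats both effects together.

The difficult half of such a theorem is to produce one learner that does well against every source. There are two standard ways to do this. The first, taken in \cite{VF24}, is to invoke Sion's minimax theorem \cite{Sion}. The difficulty is then inside the cited result, and its application needs care because the log-loss can be infinite; see \cite[Theorem 34]{vEH}. The second is to differentiate the mutual information at an optimal prior, as Bondaschi and Gastpar \cite{BG25} do for $\Theta=\Phi$. That argument is short, but it needs an optimal prior to exist, and it needs the resulting mixture to define a prediction for every possible training sample. Either condition can fail, as we show below. A later version \cite[Theorem 2]{BG26} does not assume an optimal prior and is stated for finite alphabets and $\Theta=\Phi$. (We compare only with the statement of that result, not with its appendix.)

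Our contribution is a proof in which the difficult half reduces to one use of data processing and a telescoping sum, followed by a routine compactness step. It works only with strictly positive priors on finitely many sources, so neither of the two obstacles arises.

The ingredients have a history. The iteration is due to Arimoto \cite{Arimoto} and Blahut \cite{Blahut}, and the form we use is the numerical procedure of \cite[Algorithm 1]{VF24}. For ordinary channels, the bound on its normalizing constant and the telescoping of log-weights belong to the classical convergence analysis. For the role of data processing there, see \cite{MD},\cite{HSF}. Proving a minimax theorem by averaging best responses to multiplicative weights is an idea of Freund and Schapire \cite{FS}; see \cite{AF} for its use in statistical decision problems. Their argument requires bounded payoffs and a tuned step size. Our observation is that Arimoto's sum, evaluated at each single source instead of at an optimal prior, proves the min-max formula itself and has neither requirement.

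Section \ref{sec:problem} fixes the notation. Section \ref{sec:analysis} proves the formula and deduces the regret bounds of \cite{VF24}. Section \ref{sec:AB} records the convergence rate, Section \ref{sec:ext} treats two further learning settings, and Section \ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}
\subsection{Learning under the misspecification setting}
Let $\mathcal Y$ be a finite or countable alphabet. Let $\Phi$ be any family of distributions $P_\phi$ on $\mathcal Y^N$, called sources, and let $\Theta\subseteq\Phi$ be a nonempty class of hypotheses. The samples need not be independent. We write $z=y^{N-1}$ for the training sample and $y=y_N$ for the test outcome. A learner is a conditional distribution $Q(y|z)$. Each hypothesis comes with a fixed version of $P_\theta(y|z)$, defined for all $z$. Logarithms are natural, with $0\log(0/q)=0$ and $p\log(p/0)=\infty$ for $p>0$.

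\subsection{Basic definitions}
The conditional divergence and the misspecification penalty are
\[
\Dc(P\|Q)=\sum_{z,y}P(z,y)\log\frac{P(y|z)}{Q(y|z)},\qquad
\Dc(P\|\Theta)=\inf_{P_\theta\in\Theta}\Dc(P\|P_\theta).
\]
As in \cite{VF24}, we read the regret $E_{P_\phi}\log\big(P_\theta(y|z)/Q(y|z)\big)$ as the difference $\Dc(P_\phi\|Q)-\Dc(P_\phi\|P_\theta)$. Its supremum over $\Theta$ is
\[
r_\phi(Q)=\Dc(P_\phi\|Q)-\Dc(P_\phi\|\Theta),
\]
which is convex in $Q$. The min-max regret is
\[
R_N^*(\Theta,\Phi)=\inf_Q\ \sup_{\phi\in\Phi}\ r_\phi(Q).
\]
We set $\infty-\infty=-\infty$, in line with \cite{VF24}, where sources with infinite penalty are discarded. Thus only the set $\Phi_0$ of sources with finite penalty matters.

A prior $\pi$ is a probability measure on $\Phi$, for any $\sigma$-field that contains the singletons and makes $P_\phi(z,y)$ and the penalty measurable. Its mixture and its learner are
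\begin{equation}\label{eq:mixture}
P_\pi(z,y)=E_\pi\{P_\phi(z,y)\},\qquad
Q_\pi(y|z)=\frac{E_\pi\{P_\phi(z,y)\}}{E_\pi\{P_\phi(z)\}},
\end{equation}
where $Q_\pi(\cdot|z)$ is arbitrary if the denominator vanishes. Under the joint law $\pi(d\phi)P_\phi(z,y)$ we have, by definition, $I(Y_N;\Phi|Y^{N-1})=E_\pi\{\Dc(P_\phi\|Q_\pi)\}$. The supremum of this quantity over $\pi$ is the conditional capacity $C_{c,N}(\Phi)$. Finally, let
\[
J(\pi)=I(Y_N;\Phi|Y^{N-1})-E_\pi\{\Dc(P_\phi\|\Theta)\}.
\]
Priors with infinite expected penalty have $J=-\infty$ and are disregarded in the next theorem.

\section{Misspecified Batch Learning Analysis}\label{sec:analysis}
\subsection{Min-Max Regret Derivation}
We now state and prove the theorem of Vituri and Feder.

\begin{thm}\label{thm:main}
For all $\Theta\subseteq\Phi$ as above, a min-max learner exists and
\begin{equation}\label{eq:main}
R_N^*(\Theta,\Phi)=\sup_\pi\Big(I(Y_N;\Phi|Y^{N-1})-E_\pi\{\Dc(P_\phi\|\Theta)\}\Big).
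\end{equation}
Finitely supported priors suffice in the supremum. For a given $\pi$, the average regret $E_\pi\{r_\phi(Q)\}$ is minimized by the mixture learner $Q_\pi$. If the supremum is finite and attained at $\pi^*$, every min-max learner equals $Q_{\pi^*}$ at all $z$ with $P_{\pi^*}(z)>0$.
\end{thm}

\begin{proof}
\emph{Step 1: the lower bound.} Average the identity
$\log\frac{P_\phi(y|z)}{Q(y|z)}=\log\frac{P_\phi(y|z)}{Q_\pi(y|z)}+\log\frac{Q_\pi(y|z)}{Q(y|z)}$,
whose terms have integrable negative parts, and subtract the expected penalty. This gives the familiar compensation identity
\begin{equation}\label{eq:comp}
E_\pi\{r_\phi(Q)\}=J(\pi)+\Dc(P_\pi\|Q).
\end{equation}
The last term is nonnegative and vanishes at $Q=Q_\pi$. Hence $Q_\pi$ minimizes the average regret, and $R_N^*\ge J(\pi)$ for every $\pi$.

Let $F$ be the supremum of $J$ over finitely supported priors. We need a learner $Q^*$ with $r_\phi(Q^*)\le F$ for all $\phi\in\Phi_0$, and we may assume $F<\infty$.

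\emph{Step 2: finitely many sources.} Fix $M$ sources in $\Phi_0$. For any priors $\nu,\pi$ on them, the chain rule and data processing (the log-sum inequality) give
\begin{equation}\label{eq:dpi}
\Dc(P_\nu\|Q_\pi)\le D(P_\nu\|P_\pi)\le D(\nu\|\pi).
\end{equation}
Taking $\nu$ to be a point mass shows that $r_\phi(Q_\pi)$ is finite if $\pi(\phi)>0$. Starting from the uniform prior $\pi_0$, we can therefore define positive priors by
\begin{equation}\label{eq:update}
\pi_{t+1}(\phi)=\pi_t(\phi)\,e^{r_\phi(Q_{\pi_t})-c_t},
\qquad\text{that is,}\qquad
r_\phi(Q_{\pi_t})=c_t+\log\frac{\pi_{t+1}(\phi)}{\pi_t(\phi)},
\end{equation}
where the constant $c_t$ normalizes $\pi_{t+1}$. Average the second equation under $\pi_{t+1}$, and use \eqref{eq:comp} and then \eqref{eq:dpi}:
\begin{equation}\label{eq:key}
c_t=J(\pi_{t+1})+\Dc(P_{\pi_{t+1}}\|Q_{\pi_t})-D(\pi_{t+1}\|\pi_t)\le J(\pi_{t+1})\le F.
\end{equation}
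Now average the same equation over $t=0,\dots,T-1$. The logarithms telescope to $\log(M\pi_T(\phi))\le\log M$. By convexity, the learner $\bar Q_T=\frac1T\sum_{t<T}Q_{\pi_t}$ satisfies, for each of the $M$ sources,
\begin{equation}\label{eq:tel}
r_\phi(\bar Q_T)\le\frac1T\sum_{t<T}c_t+\frac{\log M}{T}\le F+\frac{\log M}{T}.
\end{equation}

\emph{Step 3: all sources.} By \eqref{eq:tel}, any finitely many of the sets
\[
\{Q:\ r_\phi(Q)\le F+\epsilon\},\qquad \phi\in\Phi_0,\quad\epsilon>0,
\]
have a common point. For finite $\mathcal Y$ they are closed subsets of the compact set of learners. So they all have a common point, which is the required $Q^*$.

For countable $\mathcal Y$, allow row sums $m(z)=\sum_yQ(y|z)\le1$. These nonnegative arrays form a compact set in the product topology. Write the summands of $\Dc(P_\phi\|Q)$ as $P_\phi(z)\,(p\log\frac pq-p+q)$, with $p=P_\phi(y|z)$ and $q=Q(y|z)$. This changes nothing for normalized $Q$. The summands are now nonnegative, so the sets are closed by Fatou's lemma and again have a common point. Dividing its rows by $m(z)$ increases no divergence, since $\log m\le m-1$. A zero row can be filled arbitrarily, since finiteness of the divergences forces $P_\phi(z)=0$ there for all $\phi\in\Phi_0$. This gives $Q^*$ and proves \eqref{eq:main}.

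Finally, if $J(\pi^*)=F<\infty$ and $Q$ is min-max, then \eqref{eq:comp} yields $\Dc(P_{\pi^*}\|Q)=0$, which is the last assertion.
\end{proof}

In \cite{VF24} the supremum in \eqref{eq:main} is written as a maximum, with no conditions on $\Phi$. In that generality it has to be read as a supremum. For example, take $N=1$ and $\Theta=\Phi=\{Ber(p):0<p<1\}$. The supremum is $\log2$, but every prior has $H(Y_1|\Phi)>0$ and hence $J(\pi)<\log 2$. The maximum does exist for closed families on finite alphabets, such as the multinomial families of \cite{VF24}. We include this standard kind of argument for completeness; the proof above does not use it.

\begin{prop}
If $\mathcal Y$ is finite and $\Phi$ is a closed subset of the probability simplex on $\mathcal Y^N$, then a Borel prior attains the supremum in \eqref{eq:main}.
\end{prop}

\begin{proof}
Let $\ell(P)=\inf_\theta\sum_{z,y}P(z,y)\log\frac1{P_\theta(y|z)}\in[0,\infty]$, so that
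$J(\pi)=H_{P_\pi}(Y_N|Y^{N-1})-E_\pi\{\ell(P_\phi)\}$.
If $P_k\to P$ and $0<a<1$, then eventually $P_k\ge aP$, and so $\ell(P_k)\ge a\,\ell(P)$. Thus $\ell$ is lower semicontinuous. The entropy term is continuous, so $J$ is upper semicontinuous on the weakly compact set of Borel priors.
\end{proof}

The condition $P_{\pi^*}(z)>0$ in Theorem \ref{thm:main} is also needed. Take $N=2$, $\mathcal Y=\{0,1,2\}$, and let $\Theta=\Phi$ consist of the three i.i.d.\ sources with marginals
\[
(\tfrac13,\tfrac23,0),\qquad(\tfrac23,\tfrac13,0),\qquad(0,0,1).
\]
The training symbol reveals whether the third source is active. Mixing that source, with weight $a$, into a prior on the first two therefore multiplies $J$ by $1-a$. It follows that $0<R_2^*\le\log2$ and that every optimal prior has $a=0$. Formula \eqref{eq:mixture} then reads $0/0$ at $z=2$. The choice made there matters: a uniform prediction has regret $\log3>R_2^*$ against the third source. A proof that starts from an optimal prior thus needs a further argument to choose such predictions. In Step 2 no source ever loses all its weight, and the question does not come up.

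\subsection{Bounding the Min-Max Regret}
The second theorem of \cite{VF24} is proved there with a lemma on mixtures of priors and Markov's inequality. It follows from \eqref{eq:main} without either. Let $\Theta_\epsilon=\{P_\phi\in\Phi:\Dc(P_\phi\|\Theta)<\epsilon\}$.

\begin{cor}\label{cor:bounds}
If $\tau_N=C_{c,N}(\Phi)\to0$, then for any $\epsilon_N>0$,
\[
C_{c,N}(\Theta)\le R_N^*(\Theta,\Phi)\le C_{c,N}(\Theta_{\epsilon_N})+o(1).
\]
\end{cor}

\begin{proof}
The penalty is nonnegative and vanishes on $\Theta$. So \eqref{eq:main} gives
$C_{c,N}(\Theta)\le R_N^*\le\tau_N\le C_{c,N}(\Theta_{\epsilon_N})+\tau_N$.
\end{proof}

The proof is this short because, under the hypothesis, all the quantities compared already tend to zero. In particular, the statement does not assert that $R_N^*/C_{c,N}(\Theta)\to1$.

\section{Arimoto Blahut Algorithm Convergence}\label{sec:AB}
The update \eqref{eq:update} is that of \cite[Algorithm 1]{VF24} with its parameter $\lambda$ equal to one. No convergence proof is given there. Step 2 supplies one, with the rate that Arimoto \cite{Arimoto} obtained for ordinary channels.

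\begin{cor}
Let $\Phi$ consist of $M$ sources with finite penalties, and let $\pi_0$ be uniform. Then $J(\pi_t)$ is nondecreasing, and for every $T\ge1$,
\[
J(\pi_T)\le R_N^*(\Theta,\Phi)\le\max_\phi r_\phi(\bar Q_T)\le J(\pi_T)+\frac{\log M}{T}.
\]
\end{cor}

\begin{proof}
Jensen's inequality and \eqref{eq:key} give
\[
J(\pi_t)=E_{\pi_t}\{r_\phi(Q_{\pi_t})\}\le\log E_{\pi_t}\{e^{r_\phi(Q_{\pi_t})}\}=c_t\le J(\pi_{t+1}).
\]
Hence $c_t\le J(\pi_T)$ for $t<T$, and \eqref{eq:tel} yields the last inequality of the claim. The other two follow from Step 1 and the definition of $R_N^*$.
\end{proof}

\section{Misspecified Universal Batch Learning Extensions}\label{sec:ext}
The proof of Theorem \ref{thm:main} uses nothing about $z$ and $y$ except that they range over countable sets. It therefore also proves the other two regret formulas of \cite{VF24}.

\subsection{Combined Batch and Online Learning}
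Let $z=y^N$, let $y$ be the block of the next $L$ outcomes, and measure regret per outcome. Writing $D_{c,N,L}$ for the corresponding conditional divergence, we obtain \cite[Theorem 4]{VF24}:
\[
R_{N,L}^*(\Theta,\Phi)=\frac1L\sup_\pi\Big(I(Y_{N+1}^{N+L};\Phi|Y^N)-E_\pi\{D_{c,N,L}(P_\phi\|\Theta)\}\Big).
\]

\subsection{Supervised Batch Learning}
Let the sources be $\prod_nP(x_n)P_\phi(y_n|x_n)$ with discrete features $x_n$, and take $z=(x^N,y^{N-1})$ and $y=y_N$. Writing $D_c$ for the divergence of a label given its feature, we obtain \cite[Theorem 6]{VF24}:
\[
R_N^*(\Theta,\Phi)=\sup_\pi\Big(I(Y_N;\Phi|X^N,Y^{N-1})-E_\pi\{D_c(P_\phi\|\Theta)\}\Big).
\]
In both settings, the optimal learner for a given prior is \eqref{eq:mixture}.

\section{Conclusions and Future Research Directions}\label{sec:concl}
The min-max regret formula follows from the iteration that was introduced to evaluate it. Data processing bounds the normalizing constants, the log-weights telescope, and compactness passes from finite families to arbitrary ones.

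Two questions are not addressed here. The first is whether the last learner $Q_{\pi_T}$ has the same worst-case guarantee as the average $\bar Q_T$. The second is for which families the remainder in Corollary \ref{cor:bounds} can be made $o(\tau_N)$, so that the bound is informative at the scale of the regret itself.

\end{document}
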